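# Taste or Consent? Identifying Directed Preferences from One Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what one undirected network reveals about the two utilities behind each link when links require bilateral consent. Utilities may contain an arbitrary function of latent traits of any dimension, and the two pairwise shocks have an unknown smooth joint distribution with full support in each coordinate. We require two continuously distributed additive shifters, such as a sender and a receiver effect, or one fixed effect and one absolute-difference covariate. Neither shifter has to be observed. Suppose that the shock distribution is analytic, or that the shifters are sender and receiver effects with full conditional support. Then the network identifies the shock distribution and the unordered pair of utilities in almost every dyad, up to a common location and scale, unless the joint distribution function of the shocks is *quasi-linear*. In the quasi-linear case identification fails, and consent is observationally equivalent to transferable utility with a taste for similarity. With independent shocks, the only quasi-linear case is the Gumbel distribution. Under a further condition on the asymmetric part of tastes, the utility matrix is identified up to one global transposition. A minimum distance estimator over a compact class then recovers it whenever the average degree diverges.

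## 1 Introduction

This paper asks what an undirected network reveals about individual preferences under nontransferable utilities (NTU). When a link requires bilateral consent, its presence shows that both individuals agreed, but its absence does not show who refused. The econometrician sees one binary outcome for every two utilities.

Gao, Li and Xu (2023, henceforth GLX) point out a consequence. Their leading example is

$$D_{ij}=\mathbb 1\{W_{ij}^\top\beta_0+A_i\ge\epsilon_{ij}\}\cdot\mathbb 1\{W_{ij}^\top\beta_0+A_j\ge\epsilon_{ji}\},\tag{1}$$

with observed covariates $W_{ij}$ and fixed effects $A_i$. With independent log-concave shocks and $A_i+A_j$ held fixed, the linking probability falls in $|A_i-A_j|$. The network therefore looks homophilous in $A_i$, although nobody has a taste for partners with a similar $A_i$. GLX leave open whether assortativity created by consent can be distinguished from an intrinsic taste for similarity. The distinction matters: side payments can overcome the first obstacle to linking, but not the second.

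The answer can be negative. If the shocks are independent standard Gumbel, two individuals with utilities $u$ and $v$ link with probability

$$\exp(-e^{-u}-e^{-v})=G\Big(u+v-2\log\cosh\frac{u-v}{2}\Big),\qquad G(t):=\exp(-2e^{-t/2}).\tag{2}$$

The right side is a transferable utility (TU) model in which the joint surplus includes a distaste for dissimilarity. More generally, call a link function $H$ *quasi-linear* if

$$H(u,v)=G\big(u+v-m(u-v)\big)\quad\text{for some functions }G,m.\tag{3}$$

We show that (3) is the only obstruction in a large class of models, and that in its absence the network reveals individual preferences themselves. The class adds to (1) a receiver effect and an unrestricted, possibly asymmetric function of latent traits. We maintain a smooth, strictly increasing link and two continuous additive shifters.

1. For analytic shock distributions, a consent model is observationally equivalent to a TU model with one shifter and arbitrary latent homophily if and only if (3) holds (Theorem 1).
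2. If (3) fails, the network identifies the joint shock distribution and the pair $\{U_{ij},U_{ji}\}$, up to a common location and scale. This requires analyticity or full support of the effects. Under a condition on asymmetric tastes, a single global transposition is the only remaining ambiguity (Theorem 2).
3. Under the same conditions, over a compact class, these objects can be consistently estimated at any diverging average degree (Theorem 3).

Appendix B treats bounded supports without analyticity. The paper gives no rates of convergence and no distribution theory.

The key idea is to let two competing explanations of the network act on the two ends of one dyad. Each explanation specifies a two-parameter family of changes in an individual's type that shift her utility pairs by a constant. We move $i$ within the rival's family and $j$ within the true one. This yields a functional equation between the two link functions. We prove that it forces the two descriptions to be locally affine images of each other, unless the marginal rate of substitution of $H$ is constant along a fixed direction. That exception is exactly (3).

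&nbsp;

This paper belongs to the literature on dyadic network formation with fixed effects that follows Graham (2017). Under NTU, GLX identify an index coefficient with an unknown link. Their link is more general than ours in being nonseparable, but their heterogeneity is scalar and monotone, and they do not recover the two utilities. Li, Shi and Zheng (2026) obtain efficient inference with a known link, and Chen and Wu (2026) construct moments free of fixed effects for independent logistic shocks. Marshall (2026) tests TU against NTU with bivariate normal shocks and no unobserved heterogeneity. Under TU, Gao (2020) allows an unknown link with scalar fixed effects, while Zeleneev (2026) allows arbitrary latent homophily with a known link. To our knowledge, no earlier result recovers directed utilities when both the shock distribution and the latent tastes are unknown.

The paper is also related to the partial observability problem of Poirier (1980). Comola and Fafchamps (2014) study consent using each side's own report. Nonparametric results on two-sided choice, such as He, Sinha and Sun (2024) and Agarwal and Somaini (2025), use observed shifters excluded from one side's utility. Here the shifters may be latent and may enter both sides. Menzel (2015) finds that only the joint surplus is identified in large NTU matching markets with extreme-value tails, which parallels (2).

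Section 2 presents the model. Section 3 gives the identification and consistency results, Section 4 gives illustrations, and Section 5 concludes. Proofs are in the Appendix.

## 2 A Dyadic Model with Bilateral Consent and Latent Tastes

Individuals have i.i.d. types $T_i=(A_i,B_i,X_i,Z_i)$ with law $\mu$. The systematic utility of $i$ from a link with $j$ is

$$U_{ij}=A_i+B_j+\beta|X_i-X_j|+h(Z_i,Z_j).\tag{4}$$

Given the types, the undirected links are independent, with

$$\mathbb P(D_{ij}=1\mid\text{types})=H(V_{ij}),\qquad V_{ij}:=(U_{ij},U_{ji}).\tag{5}$$

The components are as follows.

- $A_i$ (sociability), $B_i$ (attractiveness) and $X_i$ are scalars.
- $Z_i$ takes values in an arbitrary standard Borel space.
- $h$ is an unknown measurable function. It need not be symmetric, monotone or continuous, and it absorbs any other covariate index.
- The data consist of the links and a possibly empty subvector $Z_i^o$ of $Z_i$. We never use observations on $X_i$.

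We call $\mathcal S=(H,\beta,h,\mu)$ a *structure*. It is a *consent structure* if $H$ is the distribution function of an exchangeable pair $(\epsilon_{ij},\epsilon_{ji})$. In that case (5) describes the rule $D_{ij}=\mathbb 1\{U_{ij}\ge\epsilon_{ij}\}\mathbb 1\{U_{ji}\ge\epsilon_{ji}\}$, and $F$ denotes the marginal distribution function of $H$. We write $U^{\pm}_{ij}:=U_{ij}\pm U_{ji}$ for the surplus and the gap, and $J(u,v):=(v,u)$.

**Assumption 1 (Smooth Monotone Link).** $H:\mathbb R^2\to(0,1)$ is symmetric and twice continuously differentiable, with partial derivatives $H_1,H_2>0$.

**Assumption 2 (Two Shifters).** One of the following holds.

(i) $\beta=0$, and $(A_i,B_i)$ has a Lebesgue density given $Z_i$.

(ii) $\beta\neq0$, $B_i=bA_i$ for a constant $b\ne1$, and $(A_i,X_i)$ has a Lebesgue density given $Z_i$.

The restrictions $\beta=0$ and $B_i=bA_i$ are normalizations, since any other term can be moved into $h$. The conditional density may depend on $Z_i$ in any way. Part (i) needs no covariates. Part (ii) with $b=0$ contains (1) with absolute-difference covariates, provided that $A_i$ and one relevant covariate are jointly continuous given the others.

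**Remark 1 (Why Two Shifters).** Some such condition is needed, since $h$ alone can fit any symmetric array of linking probabilities. One shifter is not enough either. If the linking probability is $F(A_i)F(A_j)$, any other $\tilde F$ fits it with $\tilde A_i=\tilde F^{-1}(F(A_i))$.

The competing explanation is a *TU model with latent tastes*. Its linking probability is

$$G\big(S_i+S_j+g(\zeta_i,\zeta_j)\big)\qquad\text{or}\qquad G\big(\gamma|X_i-X_j|+g(\zeta_i,\zeta_j)\big),\quad\gamma\ne0.\tag{6}$$

Here $G$ is $C^2$ with $G'>0$, and $g$ is any symmetric measurable function. The shifter, $S_i$ or $X_i$, has a density given the traits $\zeta_i$. The first form includes latent space models (Hoff, Raftery and Handcock, 2002) with degree heterogeneity. In the second form $\zeta_i$ may contain the fixed effect itself, which is the case GLX ask about.

## 3 Identification and Estimation

### 3.1 Separating Taste from Consent

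Let $R:=H_2/H_1$ be the marginal rate of substitution between the two utilities, and let $\partial_e$ denote the derivative in direction $e$.

**Lemma 1 (Quasi-Linearity).** *Under Assumption 1, $H$ is quasi-linear if and only if $\partial_eR\equiv0$ for some $e\neq0$. In that case $G$ and $m$ can be taken to be $C^2$, with $G'>0$, $m$ even and $m(0)=0$.*

We call $H$ *nowhere quasi-linear* if, for every $e\ne0$, $\partial_eR\neq0$ Lebesgue-almost everywhere. By Lemma 1, an analytic $H$ is either quasi-linear or nowhere quasi-linear.

Two structures are *observationally equivalent* if they give the data the same law for every network size $n$. Their type spaces may be unrelated, so we first match their individuals.

**Lemma 2 (Coupling).** *If $\mathcal S$ and $\tilde{\mathcal S}$ are observationally equivalent, there is a law for $\omega=(T,\tilde T)$ with marginals $\mu$ and $\tilde\mu$ such that $Z^o=\tilde Z^o$ and, for independent copies $\omega_1,\omega_2$,*

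$$H(V_{12})=\tilde H(\tilde V_{12})\quad\text{a.s.}\tag{7}$$

This is the uniqueness theorem for graph limits (Borgs, Chayes and Lovász, 2010; Janson, 2013), with covariates carried along. We call any such law a *coupling*. Our conclusions hold for every coupling.

To see how (7) is used, let both structures satisfy Assumption 2(i). Condition on the *rival's* trait of the first individual, $\tilde Z_1$, and on the *true* trait of the second, $Z_2$. Then (7) becomes

$$H(x+s)=\tilde H(r+y)\quad\text{a.s.},\tag{8}$$

where $r=(\tilde A_1,\tilde B_1)$, $s=(B_2,A_2)$, $x=V_{12}-s$ and $y=\tilde V_{12}-r$. The pair $(x,r)$ depends only on $\omega_1$, and $(s,y)$ depends only on $\omega_2$. Both $r$ and $s$ have densities. Nothing is known about $x$ and $y$, which contain the taste functions. The next lemma shows that (8) is nonetheless very restrictive.

**Lemma 3 (Local Affinity).** *Let $H$ and $\tilde H$ be $C^2$ on $\mathbb R^2$ with positive partial derivatives. Let $(x,r)$ and $(s,y)$ be independent random elements of $\mathbb R^2\times\mathbb R^2$, with supports $\mathcal E$ and $\mathcal F$. Suppose that $r$ and $s$ have densities, that (8) holds, and that*

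$$\mathbb P\{\partial_eR(x_0+s)\neq0\}>0\quad\text{for all }x_0\in\mathbb R^2,\ e\ne0.\tag{9}$$

*Then $\mathcal E$ is covered by countably many open sets $\mathcal U$, in each of which $\mathcal E$ is contained in the graph $x=\varphi(r)$ of a $C^2$ map on an open ball. The map is analytic if $H$ and $\tilde H$ are. For almost every $(x,r)\in\mathcal U$:*

*(a) the Jacobian $M=\varphi'(r)$ is invertible, and $\nabla\tilde H(r+y)=M^\top\nabla H(x+s)$ for all $(s,y)\in\mathcal F$;*

*(b) $\varphi''(r)=0$.*

Geometrically, $\mathcal E$ and $\mathcal F$ are at least two-dimensional in $\mathbb R^4$, yet their sum lies in a hypersurface. Their tangent planes must therefore meet. Comparing tangent planes in this way is the idea behind Terracini's lemma (see Zak, 1993). The proof shows that if $\mathcal E$ were curved, the planes would meet along a fixed direction in which $R$ is constant.

**Theorem 1 (Taste versus Consent).** *Let $\mathcal S$ satisfy Assumptions 1 and 2.*

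*(a) If $H$ is quasi-linear, $\mathcal S$ is observationally equivalent to a TU model (6).*

*(b) If $H$ is nowhere quasi-linear, $\mathcal S$ is not observationally equivalent to any TU model (6).*

*In particular, for analytic $H$, an equivalent TU model exists if and only if $H$ is quasi-linear.*

Part (b) needs no support condition and no analyticity. The rival may use any number of latent dimensions and any taste function.

### 3.2 Point Identification of Utilities

We next allow taste and consent to operate together and ask how much each contributes.

**Assumption 3 (Support or Analyticity).** One of the following holds.

(i) Assumption 2(i) holds, with a conditional density that is positive almost everywhere on $\mathbb R^2$.

(ii) $H$ is real-analytic.

Part (i) covers conditionally Gaussian effects with any $C^2$ link. Part (ii) puts no restriction on supports. It holds for normal shocks, for independent logistic shocks, and for any shock distribution convolved with a nondegenerate Gaussian.

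The last assumption is needed only to decide which member of a dyad holds which utility. Let $k(z,z'):=h(z,z')-h(z',z)$.

**Assumption 4 (Orientation).** The trait space can be split into countably many measurable cells with the following property. If $z$ and $z^*$ lie in the same cell and have the same observed part, then $k(z,Z_j)-k(z^*,Z_j)$ is not distributed on exactly two points.

For example, write $Z_i=(Z_i^o,\xi_i)$ and $h=h_1(Z_i^o,Z_j^o)+h_2(\xi_i,\xi_j)$, with $h_1$ arbitrary. Assumption 4 holds if $h_2$ is symmetric, or if $\xi_i$ is discrete, or if $h_2$ is continuous and $\xi_i$ has connected support.

**Theorem 2 (Point Identification).** *Let $\mathcal S$ be a consent structure that satisfies Assumptions 1–3 and whose $H$ is not quasi-linear. Let $\tilde{\mathcal S}$ be an observationally equivalent structure that satisfies Assumptions 1–2 and the same part of Assumption 3. Then the following hold in every coupling.*

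*(a) There are constants $\kappa\in\mathbb R$ and $\sigma,\sigma'>0$ such that*

$$U^+_{12}=2\kappa+\sigma\tilde U^+_{12},\qquad|U^-_{12}|=\sigma'|\tilde U^-_{12}|\quad\text{a.s.}\tag{10}$$

*(b) If $\tilde{\mathcal S}$ is a consent structure, then $\sigma'=\sigma$, $\tilde H(u,v)=H(\kappa+\sigma u,\kappa+\sigma v)$, and*

$$\{U_{12},U_{21}\}=\{\kappa+\sigma\tilde U_{12},\ \kappa+\sigma\tilde U_{21}\}\quad\text{a.s.}$$

*(c) If in addition $\mathcal S$ satisfies Assumption 4, then either $U_{12}=\kappa+\sigma\tilde U_{12}$ a.s. or $U_{12}=\kappa+\sigma\tilde U_{21}$ a.s.*

The ambiguities in (c) cannot be removed. Location and scale are normalizations. Under Assumption 2(i), exchanging $A_i$ with $B_i$ and transposing $h$ leaves the network unchanged. The condition on $H$ cannot be removed either.

**Proposition 1 (Necessity).** *For every quasi-linear distribution function $H$ satisfying Assumption 1, there are two observationally equivalent consent structures with link $H$ that satisfy Assumptions 2(i), 3(i) and 4. In one of their couplings, the gaps $U^-_{12}$ and $\tilde U^-_{12}$ are independent.*

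Theorem 2 yields the decomposition that GLX ask for. Put $G(t):=H(t/2,t/2)$ and define the *consent penalty* $\Pi_{ij}$ by

$$H(V_{ij})=G\big(U^+_{ij}-\Pi_{ij}\big).$$

The surplus $U^+_{ij}$ contains all intrinsic tastes. The penalty is zero when the two utilities are equal. If $H$ is log-concave, it is nondecreasing in $|U^-_{ij}|$ at a given surplus. Part (b) identifies both terms, up to location and scale. It also identifies $\mathbb P(\epsilon_{ij}+\epsilon_{ji}\le U^+_{ij}\mid\text{types})$, the linking probability if transfers became possible. Part (c) identifies, up to the global transposition, the probability $F(U_{ji})-H(V_{ij})$ that $i$ alone refuses.

### 3.3 Minimum Distance Estimator and Consistency

We now allow the network to be sparse. Pairs meet independently with unknown probability $\nu_n\in(0,1]$, so that $\mathbb P(D_{ij}=1\mid\text{types})=\nu_nH(V_{ij})$.

**Assumption 5 (Parameter Space).** The trait space is Polish. The true structure belongs to a known class $\mathfrak S$ of consent structures with continuous $h$, normalized by $F(0)=1/2$ and $F(1)=3/4$. All members satisfy Assumptions 1–2 and the same part of Assumption 3. The class is sequentially compact under uniform convergence of $H$, convergence of $\beta$, uniform convergence of $h$ on compact sets, and weak convergence of $\mu$.

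The class may be infinite-dimensional. For instance, take a compact trait space and uniformly bounded, uniformly Lipschitz $h$. Let $(A_i,B_i)$ lie in a fixed compact set, with uniformly bounded conditional densities. Let the shocks be any exchangeable vector in a fixed square plus spherical Gaussian noise, with variance in a compact subinterval of $(0,\infty)$.

For an $n\times n$ matrix $P$, let $\bar P$ be its average entry, and let

$$\|P\|_\square:=n^{-2}\max\{|f^\top Pf^*|:f,f^*\in[-1,1]^n\}.$$

Consider a candidate structure $\mathcal S'\in\mathfrak S$ and candidate types $t_1,\dots,t_n$ that agree with the observed covariates. Let $P$ be the implied matrix of the $H'(V'_{ij})$, with zero diagonal. Define

$$\hat Q_n(\mathcal S',t):=\big\|D/\bar D-P/\bar P\big\|_\square+d\Big(n^{-1}\sum_i\delta_{t_i},\ \mu'\Big),$$

where $d$ is the bounded Lipschitz metric. Let $(\hat{\mathcal S},\hat t)$ be a measurable choice that minimizes $\hat Q_n$ to within $1/n$. Write $\hat H$ for its link and $\hat U_{ij}$ for its utilities.

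**Theorem 3 (Consistency).** *Suppose that Assumption 5 holds, that the true structure satisfies Assumption 4, and that its $H$ is not quasi-linear. If $n\nu_n\to\infty$, then $\sup|\hat H-H|\to0$ and*

$$\min\Big\{n^{-2}\sum_{i\ne j}\big(1\wedge|\hat U_{ij}-U_{ij}|\big),\ \ n^{-2}\sum_{i\ne j}\big(1\wedge|\hat U_{ji}-U_{ij}|\big)\Big\}\to0,$$

*both in probability.*

The estimator shows that the utilities can be learned from one network. We make no claim about its computational cost.

## 4 Illustrations

### 4.1 Shock Distributions

Quasi-linear distribution functions are closely related to the Archimax family of Capéraà, Fougères and Genest (2000). They exclude the usual specifications.

**Proposition 2.** *Let $H$ be a distribution function satisfying Assumption 1.*

*(a) With independent shocks, $H$ is quasi-linear if and only if $F$ is Gumbel.*

*(b) If the shock vector is centrally symmetric with finite variance, $H$ is not quasi-linear.*

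Theorems 1(b) and 2 therefore apply to independent logistic shocks and to normal shocks with any correlation in $(-1,1)$. The econometrician need not know which of these is the truth.

### 4.2 Antisymmetric Covariates

The logical differencing of GLX is uninformative when the covariates are antisymmetric. Here such a covariate can serve as a shifter. The specification

$$U_{ij}=\beta|X_i-X_j|+\gamma(X_i^*-X_j^*)+h(\xi_i,\xi_j),\qquad\beta\gamma\ne0,$$

satisfies Assumption 2(ii) with $A_i=\gamma X_i^*$ and $b=-1$, provided that $(X_i,X_i^*)$ has a density given $\xi_i$. All unobserved heterogeneity may then enter $h$ without restriction. This includes a fixed effect together with a taste for similarity in that same fixed effect.

### 4.3 Imperfect Transfers

Suppose that giving up one unit of utility delivers $\tau\in[0,1)$ units to the partner, as in Marshall (2026); see also Galichon, Kominers and Weber (2019). This is a consent model with utilities $U_{ij}+\tau U_{ji}$ and shocks $\epsilon_{ij}+\tau\epsilon_{ji}$. If that model satisfies the hypotheses of Theorem 2, the correlation of its shocks is identified. When the original shocks are uncorrelated with finite variance, this correlation equals $2\tau/(1+\tau^2)$. The degree of transferability $\tau$ is then identified as well.

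## 5 Conclusion

Bilateral consent removes the additive structure on which differencing relies. Under our assumptions, it also makes individual preferences identifiable. A transferable surplus reveals only the sum of two utilities, whereas a consent rule that is not quasi-linear reveals both, even with unknown shocks and unrestricted latent tastes.

Several questions remain open. We have not derived rates of convergence, and we expect estimation to be difficult near the quasi-linear family. Networks with bounded average degree, and utilities that are nonseparable in the shifters, are also outside our results.

# Appendix

## A Proofs

We use three standard facts.

- The gradient of a $C^1$ function vanishes almost everywhere on each of its level sets.
- An analytic function on a connected open set that vanishes on a set of positive measure is zero.
- (Sard) A $C^1$ map from a manifold of dimension at most two into $\mathbb R^2$ has a null set of critical values.

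### A.1 Proof of Lemma 1

If (3) holds, setting $u=v$ shows that $G$ is $C^2$ with $G'>0$. It follows that $m$ is $C^2$ and even. Then $R=(1+m')/(1-m')$, evaluated at $u-v$, so $\partial_{(1,1)}R\equiv0$.

Conversely, let $\partial_eR\equiv0$. Symmetry gives $R\circ J=1/R$, so $\partial_{Je}R\equiv0$. If $e+Je\neq0$, this vector is a multiple of $(1,1)$. Otherwise $e$ is a multiple of $(1,-1)$, so $R=R\circ J$ and hence $R\equiv1$. In both cases $R(u,v)=\rho(u-v)$ for a function with $\rho(-t)=1/\rho(t)$.

Define $m$ by $m(0)=0$ and $m'=(\rho-1)/(\rho+1)$. It is even and $C^2$. The gradients of $H$ and of $u+v-m(u-v)$ are parallel. Hence, in the global coordinates $(u+v-m(u-v),\,u-v)$, $H$ depends only on the first coordinate. ∎

### A.2 Proof of Lemma 2

Let links be independent with means $\nu_np_{ij}$, where $p_{ij}\le1$. The maximum in $\|\cdot\|_\square$ is attained at sign vectors. Bernstein's inequality and a union bound give a constant $c>0$ such that, for $\delta\le1$,

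$$\mathbb P\{\|D-\nu_np\|_\square>\delta\nu_n\}\le2\cdot4^n\exp(-c\,\delta^2n^2\nu_n).\tag{11}$$

Draw the data for an infinite population. Then draw $(T_i)$ and $(\tilde T_i)$ independently from their conditional laws given the data under the two structures. The sequence $\omega_i=(T_i,\tilde T_i)$ is exchangeable. By de Finetti's theorem it is conditionally i.i.d. from a random law $\pi$. Almost surely, $\pi$ has marginals $\mu,\tilde\mu$ and satisfies $Z^o=\tilde Z^o$.

Put $p_{ij}=H(V_{ij})$ and $\tilde p_{ij}=\tilde H(\tilde V_{ij})$. By (11) with $\nu_n=1$, $\|p-\tilde p\|_\square\to0$ in probability. The law of large numbers for U-statistics then gives

$$\iint f(\omega_1)f^*(\omega_2)(p_{12}-\tilde p_{12})\,d\pi\,d\pi=0\quad\text{a.s.}$$

for all bounded measurable $f,f^*$. Let $f,f^*$ range over the indicators of a countable generating algebra. This shows that almost every $\pi$ satisfies (7). ∎

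### A.3 Proof of Lemma 3

By continuity and independence, (8) holds at every point of $\mathcal E\times\mathcal F$. Also, for any $x_0$, the variable $R(x_0+s)$ is not concentrated on a finite set. If it were, $\nabla R(x_0+s)$ would vanish a.s., because $s$ has a density, and this contradicts (9).

**Step 1: local graphs.** Fix $(x_0,r_0)\in\mathcal E$. Choose $(s_1,y_1),(s_2,y_2)\in\mathcal F$ with $R(x_0+s_1)\ne R(x_0+s_2)$. The gradients $\nabla H(x_0+s_l)$, $l=1,2$, are then linearly independent. By the implicit function theorem, the equations $H(x+s_l)=\tilde H(r+y_l)$ define a map $x=\varphi(r)$ in a neighborhood $\mathcal U$ of $(x_0,r_0)$. It is $C^2$, and it is analytic if $H$ and $\tilde H$ are. Countably many such neighborhoods cover $\mathcal E$.

**Step 2: differentiating along $\mathcal E$.** Since $r$ has a density, for almost every $(x,r)\in\mathcal U$ the point $r$ is a Lebesgue density point of the set $\{r':(\varphi(r'),r')\in\mathcal E\}$. Fix such a point $(x,r)$ for the rest of the proof. From now on only $(s,y)$ is random.

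For each $(s,y)\in\mathcal F$, the $C^2$ function $r'\mapsto H(\varphi(r')+s)-\tilde H(r'+y)$ vanishes on that set. Its gradient and Hessian therefore vanish at $r$. Otherwise its leading Taylor term would make it nonzero on a small open cone with vertex $r$.

Let $a,\Omega$ be the gradient and Hessian of $H$ at $x+s$, and let $\tilde a,\tilde\Omega$ be those of $\tilde H$ at $r+y$. Put $M=\varphi'(r)$ and $\Gamma_l=\nabla^2\varphi_l(r)$. We have shown that on $\mathcal F$,

$$\tilde a=M^\top a,\qquad\tilde\Omega=M^\top\Omega M+\Sigma,\qquad\text{where }\Sigma:=a_1\Gamma_1+a_2\Gamma_2.\tag{12}$$

**Step 3: differentiating along $\mathcal F$.** The $C^1$ map

$$\Phi(s,y):=\big(H(x+s)-\tilde H(r+y),\ M^\top\nabla H(x+s)-\nabla\tilde H(r+y)\big)\in\mathbb R^3$$

vanishes on $\mathcal F$. We claim that, outside a null set of $s$, the kernel of $\Phi'$ at any zero $(s,y)$ projects onto the whole $s$-plane.

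For $I\subseteq\{1,2,3\}$ with $1\in I$, let $Y_I$ be the set where the components in $I$ vanish and have independent gradients. It is a $C^1$ manifold of dimension $4-|I|$. The first row of $\Phi'$ is nonzero, so it can be completed to a basis of the row space. Thus each zero of $\Phi$ lies in some $Y_I$ whose tangent space there is $\ker\Phi'$. If $|I|=1$, the projection of $Y_I$ to the $s$-plane has no critical points, because $\tilde a\ne0$. If $|I|\ge2$, its critical values form a null set by Sard's theorem. This proves the claim.

Since $s$ has a density, for almost every $(s,y)$ there is a $2\times2$ matrix $N$ with

$$a^\top=\tilde a^\top N,\qquad M^\top\Omega=\tilde\Omega N.$$

Put $L:=I_2-MN$. Substituting (12) gives

$$a^\top L=0,\qquad M^\top\Omega L=\Sigma N.\tag{13}$$

**Step 4: the common tangent direction.** By (13), $L$ is singular. Choose $e\ne0$ with $Le=0$, and put $f:=Ne$. Then $e=Mf$, so $f\neq0$. By (13) and the symmetry of $\Sigma$,

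$$\Sigma f=M^\top\Omega Le=0,\qquad e^\top\Omega L=f^\top\Sigma N=0.\tag{14}$$

If $L\ne0$, its left null space is spanned by $a$, so $\Omega e$ is a multiple of $a$. Since $\partial_eR=[a_1(\Omega e)_2-a_2(\Omega e)_1]/a_1^2$, we obtain

$$L\neq0\quad\Longrightarrow\quad\partial_eR(x+s)=0.\tag{15}$$

**Step 5: $M$ is invertible.** Since $\tilde a\ne0$, we have $M\neq0$. If $M$ had rank one, $L$ would never vanish, and $e$ would always lie on the fixed line $\operatorname{range}(M)$. Then (15) would contradict (9). Together with (12), this proves (a).

**Step 6: $\Gamma_1=\Gamma_2=0$.** By (14), the polynomial $t\mapsto\det(\Gamma_1+t\Gamma_2)$ vanishes at $t=R(x+s)$ a.s. It thus has infinitely many roots, so every matrix in the span of $\Gamma_1,\Gamma_2$ is singular.

Suppose the span contains some $\Gamma\ne0$. Choose an orthonormal basis in which $\Gamma=\operatorname{diag}(\lambda,0)$. For any $\Gamma^*$ in the span, $\det(\Gamma^*+t\Gamma)\equiv0$ gives $\Gamma^*_{22}=0$, and then $\Gamma^*_{12}=0$. Hence $\Sigma=(c^\top a)\Gamma$ for a fixed vector $c\neq0$. Let $f_0$ span $\ker\Gamma$, and put $e_0:=Mf_0\ne0$.

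On the event $c^\top a\ne0$, (14) shows that $f$ is a multiple of $f_0$, so $e$ is a multiple of $e_0$. Moreover $L\neq0$, since otherwise $N$ would be invertible and (13) would give $\Sigma=0$. So $\partial_{e_0}R(x+s)=0$ by (15). On the event $c^\top a=0$, $R(x+s)$ equals a constant, so $\nabla R(x+s)=0$ a.s. on that event.

Thus $\partial_{e_0}R(x+s)=0$ a.s., which contradicts (9). This proves (b). ∎

### A.4 Reduction to Equation (8)

Take a coupling of two structures that satisfy Assumption 2. If the first satisfies part (ii), then $X_1\ne X_2$ a.s. Almost all pairs are then covered by the rectangles $\{X_1>q\}\times\{X_2<q\}$ and $\{X_1<q\}\times\{X_2>q\}$, with $q$ rational. If it satisfies part (i), use the whole space as a single rectangle. Do the same for the second structure, intersect the rectangles, and condition on an intersection of positive probability.

Under this conditioning $\omega_1$ and $\omega_2$ remain independent, and

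$$V_{12}=\theta_1+\theta_2+\eta(Z_1,Z_2),\qquad\eta(z,z'):=(h(z,z'),h(z',z)).$$

Here $\theta_1=(A_1,B_1)\pm\beta X_1(1,1)$ and $\theta_2=(B_2,A_2)\mp\beta X_2(1,1)$, with signs fixed by the rectangle. Under part (ii), $\theta_l$ is a linear function of $(A_l,X_l)$ with determinant $\pm\beta(1-b)\ne0$. Conditioning on an event of positive probability preserves absolute continuity. So in either case $\theta_l$ has a density given $Z_l$. The same holds for the second structure.

Now condition on $\tilde Z_1=\tilde z$ and $Z_2=z$, and set

$$x=\theta_1+\eta(Z_1,z),\quad r=\tilde\theta_1,\quad s=\theta_2,\quad y=\tilde\theta_2+\tilde\eta(\tilde z,\tilde Z_2).$$

Then $V_{12}=x+s$ and $\tilde V_{12}=r+y$. For almost every $(\tilde z,z)$, all hypotheses of Lemma 3 other than (9) hold.

Condition (9) holds if $H$ is nowhere quasi-linear. It also holds if $H$ is not quasi-linear and both structures satisfy Assumption 3(i). In that case there is a single rectangle, $s$ has an almost everywhere positive density, and the open set $\{\partial_eR\ne0\}$ is nonempty by Lemma 1.

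### A.5 Proof of Theorem 1

(a) Put $C_i:=A_i-B_i$. Then

$$U^-_{ij}=C_i-C_j+k(Z_i,Z_j)\tag{16}$$

is an antisymmetric function of $\zeta_i=(C_i,Z_i)$ and $\zeta_j$. The linking probability is $G(U^+_{ij}-m(U^-_{ij}))$, with $m$ even. Under Assumption 2(i), this is the first form in (6), with $S_i=A_i+B_i$. Under Assumption 2(ii), $A_i$ and $B_i$ are functions of $C_i$, and it is the second form, with $\gamma=2\beta$. In both cases the shifter has a density given $\zeta_i$.

(b) A TU model (6) is itself a structure, with $\tilde H(u,v)=G(u+v)$, $\tilde Z=\zeta$ and $\tilde h=g/2$. To see this, let $\xi_i$ be independent standard normal noise. For the first form, take $\tilde A_i=S_i/2+\xi_i$ and $\tilde B_i=S_i/2-\xi_i$. For the second, take $\tilde A_i=-\tilde B_i=\xi_i$ and $\tilde\beta=\gamma/2$. Assumption 2 holds in both cases.

Suppose this structure is observationally equivalent to $\mathcal S$. By Lemma 2 and Section A.4, Lemma 3 applies. Since $\nabla\tilde H$ is always a multiple of $(1,1)$, Lemma 3(a) implies that $\nabla H(x+s)$ has the same direction for all $(s,y)\in\mathcal F$. So $R(x+s)$ is a.s. constant in $s$, which (9) rules out. ∎

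### A.6 Three Lemmas for Theorem 2

**Lemma 4 (Gluing).** *In the setting of Lemma 3, suppose that the density of $r$ is positive almost everywhere on a connected open set $\Theta$ and zero outside it. Suppose also that*

$$(x_n,r_n),(x_0,r_0)\in\mathcal E,\quad r_n\to r_0\quad\Longrightarrow\quad x_n\to x_0.\tag{17}$$

*Then for each $(s,y)\in\mathcal F$ there is an invertible affine map $\alpha$ with $\tilde H=H\circ\alpha$ on $\Theta+y$. Almost surely, $x+s=\alpha(r+y)$.*

*Proof.* Let $K$ be the set of $r\in\Theta$ such that $(x,r)\in\mathcal E$ for some $x$. It is dense in $\Theta$. By (17), this $x$ is unique and is a continuous function $x(r)$ on $K$.

Near any $r_0\in K$, the function $x(\cdot)$ agrees on $K$ with a local map $\varphi$ from Lemma 3. Since $K$ is dense and $\mathcal E$ is closed, $\mathcal E$ contains the graph of $\varphi$ over a neighborhood of $r_0$. So $K$ is open and $x(\cdot)$ is $C^2$.

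By Lemma 3, the second derivative of $x(\cdot)$ vanishes on a dense set. Hence $x(r)=Mr+c$ on each component of $K$, with $M$ invertible. Because $\mathcal E$ is closed, a limit point in $\Theta$ of such a component belongs to $K$, and hence to the component. As $\Theta$ is connected, the component is all of $\Theta$. Now take $\alpha(w):=M(w-y)+c+s$. ∎

**Lemma 5 (Affine Images of Distribution Functions).** *Let $H$ and $\tilde H$ be distribution functions satisfying Assumption 1. Suppose that $c\tilde H=H\circ\alpha$ on $\mathbb R^2$, with $c>0$ and $\alpha$ invertible and affine. Then $c=1$, and either $\alpha$ or $J\alpha$ equals $w\mapsto\sigma w+(\kappa,\kappa)$ for some $\sigma>0$ and $\kappa$. If $\tilde H=H$, then $\alpha$ is the identity or $J$.*

*Proof.* Taking suprema gives $c=1$. The marginal $F$ is strictly increasing, since $F(u^*)-F(u)\ge H(u^*,v)-H(u,v)>0$ for $u^*>u$. Hence $H(w+te)\to1$ as $t\to\infty$ exactly when $e$ lies in the open positive quadrant. The same is true of $\tilde H$.

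The linear part of $\alpha$ therefore maps that quadrant onto itself. After composing with $J$ if necessary, $\alpha(u,v)=(\sigma_1u+\kappa_1,\sigma_2v+\kappa_2)$ with $\sigma_1,\sigma_2>0$. Taking marginals gives $\tilde F(u)=F(\sigma_1u+\kappa_1)=F(\sigma_2u+\kappa_2)$. Both remaining claims follow from the strict monotonicity of $F$. ∎

**Lemma 6 (Orientation).** *Let $\mathcal S$ satisfy Assumptions 2 and 4, and let $\tilde{\mathcal S}$ satisfy Assumption 2. If $|U^-_{12}|=\sigma'|\tilde U^-_{12}|$ a.s. in a coupling, then $\chi:=U^-_{12}/(\sigma'\tilde U^-_{12})$ is a.s. constant.*

*Proof.* Rescale so that $\sigma'=1$. In (16), $C_i$ has a density given $Z_i$, and likewise for the rival. So $\chi\in\{1,-1\}$ is well defined a.s.

Condition on $\tilde Z_1=\tilde z$ and $Z_2=z$. Then $U^-_{12}=x+s$ and $\tilde U^-_{12}=r+y$ for independent pairs of scalars $(x,r)$ and $(s,y)$. Here $r=\tilde C_1$ and $s=-C_2$ have densities. We have $\chi=1$ exactly when $x-r=y-s$, and $\chi=-1$ exactly when $x+r=-s-y$.

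Given $\omega_1$, both signs can have positive probability only if $x-r$ is an atom of $y-s$ and $x+r$ is an atom of $-s-y$. This confines $r$ to a countable set, which has probability zero. So $\chi$ is a function of $\omega_1$. By the same argument with $s$, it is a function of $\omega_2$. By independence it is constant under the conditioning. Thus $\chi=\chi(\tilde Z_1,Z_2)$ a.s.

Next, draw $\omega_1$ and $\omega_1^*$ independently given $\tilde Z_1=\tilde z$, and draw $\omega_2$ independently of both. Subtracting the two gaps gives

$$C_1-C_1^*+k(Z_1,Z_2)-k(Z_1^*,Z_2)=\chi(\tilde z,Z_2)\,(\tilde C_1-\tilde C_1^*)\quad\text{a.s.}$$

Almost surely, $\tilde C_1\ne\tilde C_1^*$, and $Z_1$ and $Z_1^*$ have the same observed part. With positive probability they also lie in the same cell. If $\chi(\tilde z,Z_2)$ were nondegenerate, the display would then contradict Assumption 4.

So $\chi$ is a function of $\omega_1$ alone. It is unchanged when $\omega_1$ and $\omega_2$ are exchanged, so it is constant. ∎

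### A.7 Proof of Theorem 2

By Section A.4, Lemma 3 applies under either part of Assumption 3. We first show:

(∗) Almost surely, $V_{12}=\alpha(\tilde V_{12})$ for some invertible affine $\alpha$ such that $\tilde H=H\circ\alpha$ on all of $\mathbb R^2$.

*Under Assumption 3(i).* Take points as in (17). Then $H(x_n+s)=\tilde H(r_n+y)\to\tilde H(r_0+y)=H(x_0+s)$ for every $(s,y)\in\mathcal F$, and hence for a dense set of $s$. If $\epsilon$ has distribution function $H$, this says that $\epsilon-x_n$ converges in law to $\epsilon-x_0$. Therefore $x_n\to x_0$. Lemma 4 with $\Theta=\mathbb R^2$ now gives (∗).

*Under Assumption 3(ii).* Consider a set $\mathcal U$ from Lemma 3 that has positive probability. The analytic map $\varphi$ has $\varphi''=0$ on a set of positive measure, so $\varphi(r)=Mr+c$ with $M$ invertible. For each $(s,y)\in\mathcal F$, the analytic function $r\mapsto H(Mr+c+s)-\tilde H(r+y)$ vanishes on a set of positive measure. It therefore vanishes on $\mathbb R^2$, which gives (∗).

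Fix one map $\alpha_0$ with $\tilde H=H\circ\alpha_0$. If $\alpha$ is another, then $H\circ\alpha\alpha_0^{-1}=H$, so $\alpha\in\{\alpha_0,J\alpha_0\}$ by Lemma 5. By the symmetry of $\tilde H$, $\alpha_0J$ is such a map, and it differs from $\alpha_0$. Hence

$$\alpha_0J=J\alpha_0,\qquad V_{12}\in\{\alpha_0(\tilde V_{12}),\,J\alpha_0(\tilde V_{12})\}\quad\text{a.s.}\tag{18}$$

An affine map that commutes with $J$ has the form $(u,v)\mapsto(\kappa+c_1u+c_2v,\ \kappa+c_2u+c_1v)$. Put $\sigma=c_1+c_2$ and $\sigma'=|c_1-c_2|$. Both are nonzero because $\alpha_0$ is invertible. Also $\sigma>0$, because $H$ and $\tilde H$ both increase in the direction $(1,1)$. Thus (18) gives (a).

Part (b) follows from (18) and Lemma 5. Part (c) follows from (10) with $\sigma'=\sigma$ and Lemma 6. ∎

The proof uses only the coupling, and it never uses $\tilde H\le1$. It therefore remains valid if (7) is replaced by $H(V_{12})=c\tilde H(\tilde V_{12})$ for a constant $c>0$. When $\tilde H$ is a distribution function, Lemma 5 then gives $c=1$.

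### A.8 Proofs of Propositions 1 and 2

*Proposition 1.* Let $S_i,C_i,Z_i$ be independent, unobserved normal variables, with $C_i$ and $Z_i$ of different variances. Put $A_i=(S_i+C_i)/2$, $B_i=(S_i-C_i)/2$ and $h(z,z')=-m(z-z')/2$. The gap is $C_i-C_j$, and the linking probability is

$$G\big(S_i+S_j-m(Z_i-Z_j)-m(C_i-C_j)\big).$$

Exchanging the roles of $C_i$ and $Z_i$ gives a second structure with the same linking probabilities and with gap $Z_i-Z_j$. Both structures have Gaussian effects and a symmetric $h$, so they satisfy the stated assumptions. ∎

*Proposition 2.* (a) Here $R(u,v)=\lambda(v)/\lambda(u)$, with $\lambda=F'/F$. By the proof of Lemma 1, quasi-linearity means $\partial_{(1,1)}R\equiv0$. This holds exactly when $(\log\lambda)'$ is constant, that is, when $\lambda(u)=c_1e^{-c_2u}$. Since $F(\infty)=1$, we need $c_2>0$, and $F$ is then Gumbel.

(b) Suppose that (3) holds, with $m$ even and $m(0)=0$. Then $G(2u)=H(u,u)$, so $G$ is an increasing bijection onto $(0,1)$. As $t\to\infty$,

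$$G(2u+t-m(t))=H(u,u+t)\to F(u)\in(0,1).$$

So $t-m(t)$ has a finite limit $2c$, and $F(u)=H(u+c,u+c)$. Thus $\max(\epsilon_{12},\epsilon_{21})$ has the law of $\epsilon_{12}+c$, and the two have equal variances.

Now center the shocks. By central symmetry the maximum and the minimum have the same second moment, which must equal $\mathbb E\epsilon_{12}^2$. The maximum has mean $\mathbb E|\epsilon_{12}-\epsilon_{21}|/2$, which is positive under Assumption 1. Its variance is therefore strictly smaller than that of $\epsilon_{12}$, a contradiction. ∎

### A.9 Proof of Theorem 3

Let $e_n$ be the value of $\hat Q_n$ at the true structure and the true types. By (11) and the law of large numbers, $e_n\to0$ in probability. It suffices to take any deterministic sequence of realizations with $e_n\to0$ and to find a subsequence along which both losses tend to zero.

We have $\hat Q_n(\hat{\mathcal S},\hat t)\le e_n+1/n\to0$. By compactness, $\hat{\mathcal S}\to\tilde{\mathcal S}\in\mathfrak S$ along a subsequence. The empirical laws of the $T_i$ and of the $\hat t_i$ then converge to $\mu$ and $\tilde\mu$. Along a further subsequence, the empirical law of $\omega_i=(T_i,\hat t_i)$ converges to a law $\pi$ with these marginals. Under $\pi$, $Z^o=\tilde Z^o$.

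The fitted utility functions converge uniformly on compact sets to a continuous limit. Hence the empirical law of $(\omega_i,\omega_j,V_{ij},\hat V_{ij})$ converges to the law of $(\omega_1,\omega_2,V_{12},\tilde V_{12})$ under $\pi\otimes\pi$.

By the triangle inequality, the true and the fitted normalized probability matrices approach each other in $\|\cdot\|_\square$. So for all bounded continuous $f,f^*$,

$$\mathbb E\Big[f(\omega_1)f^*(\omega_2)\big\{H(V_{12})-c\tilde H(\tilde V_{12})\big\}\Big]=0,\qquad c:=\frac{\mathbb EH(V_{12})}{\mathbb E\tilde H(\tilde V_{12})}.$$

Therefore $H(V_{12})=c\tilde H(\tilde V_{12})$ a.s. By the last paragraph of Section A.7, $c=1$ and the conclusions of Theorem 2 hold.

The normalization in Assumption 5 forces $\kappa=0$ and $\sigma=1$. So $\tilde H=H$, and either $\tilde U_{12}=U_{12}$ a.s. or $\tilde U_{21}=U_{12}$ a.s. Both losses therefore converge to zero along the subsequence. ∎

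## B Identification with Bounded Supports

Theorem 2 uses either the tails of the effects or analytic continuation. This appendix shows that, under a local condition on $H$, neither is needed to separate the surplus from the gap.

**Assumption 3′ (Bounded Connected Support).** Assumption 2(i) holds. The conditional density is positive almost everywhere on a fixed bounded, connected open set $\Theta$ and is zero outside it. The function $h$ is bounded, and $V_{12}-(A_1,B_1)$ has connected support.

The last requirement holds, for example, if $h$ is continuous and $Z_i$ has connected support.

Call $H$ *locally rigid* if it is nowhere quasi-linear and if the identity and $J$ are the only invertible affine maps $\alpha$ with $H\circ\alpha=H$ on some nonempty open set. By Lemma 5, every analytic distribution function that satisfies Assumption 1 and is not quasi-linear is locally rigid. The rival link below need not be analytic, and neither link need be a distribution function.

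**Theorem 4 (Bounded Supports).** *Let $\mathcal S$ and $\tilde{\mathcal S}$ be observationally equivalent structures satisfying Assumptions 1 and 3′, and let $H$ be locally rigid. Then (10) holds in every coupling. If $\mathcal S$ also satisfies Assumption 4, then either $U^-_{12}=\sigma'\tilde U^-_{12}$ a.s. or $U^-_{12}=-\sigma'\tilde U^-_{12}$ a.s.*

*Proof.* By Section A.4, Lemma 3 applies. We first verify (17). The sequence $x_n$ is bounded. Any limit point $x^*$ satisfies $H(x^*+s)=H(x_0+s)$ for a dense set of $s\in J\Theta$, and hence on all of $J\Theta$. Local rigidity gives $x^*=x_0$. So Lemma 4 applies, with the rival's set $\tilde\Theta$.

Let $O$ be the open set of points near which $\tilde H=H\circ\alpha$ for some invertible affine $\alpha$. By local rigidity, the pair $\{\alpha,J\alpha\}$ is uniquely determined at each point of $O$. It is therefore locally constant on $O$.

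Let $Y$ be the support of $y=\tilde V_{12}-(\tilde A_1,\tilde B_1)$. The set $\{y:\tilde\Theta+y\subseteq O\}$ is closed, because $\tilde\Theta$ is open. By Lemma 4 it has probability one, so it contains $Y$. The connected set $\tilde\Theta+Y$ thus lies in $O$ and carries a single pair $\{\alpha_0,J\alpha_0\}$. By Lemma 4, $V_{12}\in\{\alpha_0(\tilde V_{12}),J\alpha_0(\tilde V_{12})\}$ a.s.

Almost surely, both $\tilde V_{12}$ and $J\tilde V_{12}=\tilde V_{21}$ lie in $\tilde\Theta+Y$. Near such a point $\tilde V_{12}$ we have $\tilde H=\tilde H\circ J=H\circ\alpha_0J$. Hence $\alpha_0J\in\{\alpha_0,J\alpha_0\}$, and so $\alpha_0J=J\alpha_0$.

This establishes (18), and (10) follows as in Section A.7. The last claim is Lemma 6. ∎
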